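# Polynomial-Time Learning of Smoothed High-Degree Manifolds under Large Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that recovers a generator $F$ from samples $F(z)+\sigma\xi$, when the law of the latent variable $z$ is unknown, the noise level $\sigma$ is arbitrary and the degree of $F$ is unbounded. The latent space is a fixed product of spheres, and each of the $D$ components of $F$ is a smoothed polynomial with $N$ coefficients. For any fixed $\gamma>0$, an ambient dimension $D\gtrsim N^\gamma$ suffices to recover $F$ at the parametric rate, up to an isometry of the latent space. This condition is sharp, since superpolynomially many samples are needed when $D=N^{o(1)}$. The algorithm extracts the rotation fields of the latent space from the pointwise products of the components of $F$. As an application, we obtain a polynomial-time guarantee for continuous heterogeneity in cryo-electron microscopy with unknown poses.

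## 1 Introduction

Many models of high-dimensional data describe a sample as the image of a low-dimensional latent variable under a nonlinear generator, corrupted by noise. Recovering the generator gives both the data manifold and a coordinate system on it. At small noise levels, neighbouring samples reveal the local geometry of the manifold.

Large noise destroys this local information. Genovese et al. [1] showed that the minimax rate for general smooth manifolds under Gaussian noise is only logarithmic. Fefferman et al. [2] fit manifolds at any noise level under geometric assumptions, at an exponential cost. Lo and Khoo [3] studied third-moment estimation of noisy piecewise linear curves.

Polynomial generators are a natural class in which to look for efficient algorithms. Chen et al. [4] gave smoothed polynomial-time algorithms for quadratic generators and for low-rank generators of constant degree, assuming a rotation-invariant latent law. Ahuja et al. [5] allowed general latent laws and proved identifiability from noiseless data, when the ambient dimension is at least the number of monomials. Their result does not come with an efficient algorithm.

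These works leave open whether a generator can be learned efficiently when the latent law is unknown, the noise is large, and the degree is so high that the monomials far outnumber the observed coordinates. All three difficulties occur in the reconstruction of flexible molecules by cryo-electron microscopy (cryo-EM), a central open challenge of that field [6].

We settle this question in the smoothed model, for latent spaces that are products of spheres, including tori. Our main result, Theorem 3, gives polynomial time and sample complexity whenever the ambient dimension is at least a fixed power of the number of monomials, however small that power is. Theorem 4 shows that such a power is necessary. Section 5 contains the application to cryo-EM.

## 2 Background

This section defines the model and the two operations on which the algorithm rests. We use standard properties of spherical harmonics, which can be found in Ref. [7].

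### 2.1 Band-Limited Generators

Let $Z=\mathbb S^{k_1}\times\dots\times\mathbb S^{k_m}$ with $k_j\ge1$, and write its points as $z=(x_1,\dots,x_m)$. We denote by $\nu$ the uniform probability measure on $Z$. Norms of functions are taken in $L^2(\nu)$ unless otherwise stated.

For $L=(L_1,\dots,L_m)$ with $L_j\ge2$, let $P_L$ be the space of restrictions to $Z$ of real polynomials of degree at most $L_j$ in each $x_j$. We set $N=\dim P_L$. A generator is a map $F=(F_1,\dots,F_D)\in P_L^D$, and we observe independent samples

$$y=F(z)+\sigma\xi,\qquad z\sim\mu,\quad \xi\sim\mathcal N(0,I_D), \tag{1}$$

with $\xi$ independent of $z$. The learner knows $Z$, $L$ and $\sigma$. The law $\mu$ is unknown and may depend on $F$. For a fixed integer $p\geq 1$ and a known $\alpha\in(0,1]$, we assume that

$$\int u^2\,d\mu\ \ge\ \alpha\|u\|^2\qquad\text{for all }u\in P_{2pL}. \tag{2}$$

This holds if $\mu$ has density at least $\alpha$, and it also allows singular laws.

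Let $\Gamma$ be the group generated by $\prod_j\mathrm O(k_j+1)$ and the permutations of factors having the same pair $(k_j,L_j)$. Composing $F$ with an element of $\Gamma$ can be compensated by changing $\mu$, so we measure errors by

$$\operatorname{dist}(\hat F,F)=\min_{g\in\Gamma}\|\hat F-F\circ g\|.$$

We call $F$ *$\delta$-smoothed* if it is obtained from an arbitrary $F^\circ\in P_L^D$ with $\|F^\circ\|\le1$ by adding independent $\mathcal N(0,\delta^2)$ variables to its coefficients in an orthonormal basis. The smoothing level $\delta$, the accuracy $\varepsilon$ and the failure probability $\zeta$ are given numbers in $(0,1]$. Running times count real arithmetic operations.

### 2.2 Pointwise Products and Rotation Fields

The products of at most $p$ components of $F$ form the vector $\Phi(z)=(1,F(z))^{\otimes p}$, whose entries lie in $U:=P_{pL}$. We say that $F$ is *$(p,B)$-spanning* if

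$$B^{-1}\|\varphi\|\ \le\ \Big\|\int\varphi\,\Phi\,d\nu\Big\|\ \le\ B\|\varphi\|\qquad\text{for all }\varphi\in U. \tag{3}$$

The rotation fields of the $j$-th factor are $X^j_{ab}=x_{ja}\partial_{jb}-x_{jb}\partial_{ja}$ for $a<b$. They preserve $U$, they are skew-symmetric on $L^2(\nu)$, and their squares sum to the Laplacian $\Delta_j$ of that factor. We write $\mathfrak g_j\subset\operatorname{End}(U)$ for their span and set $\mathfrak g=\bigoplus_j\mathfrak g_j$. On $\mathbb S^2$, they are the Poisson brackets $u\mapsto(\nabla\ell\times\nabla u)\cdot x$ with linear functions $\ell$.

### 2.3 Other related works

González-Sanz et al. [8] use debiased moments to estimate the equations of a fixed algebraic set. We also recover a parametrization, with polynomial dependence on the degree. For finite mixtures, high ambient dimension is known to make smoothed instances easy, while low-dimensional instances can be hard [9, 10]. Our results are a continuous counterpart of this phenomenon.

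Bhaskara et al. [11] bound the singular values of smoothed tensor lifts under operators of rank $\Omega(N^p)$. Pointwise multiplication has rank only $O(N)$, so we need a different argument. We borrow from Liu and Moitra [12] the idea of bounding many singular values through a determinant and using further rows for the others. Our use of boundedly many scales resembles the hierarchical nets of Ref. [11].

Recovering a hidden parametrization from its Lie algebra is a known technique in exact computation [13, 14]. Our contribution to that step is a stability bound that is polynomial in the degree.

## 3 Recovery of Smoothed Generators

Our first result shows that the spanning condition suffices for efficient recovery. It requires no randomness in $F$.

**Theorem 1.** *Fix $m$ and $p$, and set $\Lambda=BDN/(\alpha\zeta)$. There are a constant $C=C(m,p)$ and an algorithm with the following property. Suppose that $F$ is $(p,B)$-spanning for a known $B$, and that $\mu$ satisfies (2). From*

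$$n\geq(1+\sigma)^{8p}\,\varepsilon^{-2}\Lambda^{C}$$

*samples, and in time $n\Lambda^C$, the algorithm returns $\hat F$ such that $\operatorname{dist}(\hat F,F)\le\varepsilon$ with probability at least $1-\zeta$.*

*Proof.* The proof is given in Section A.2.

The second result shows that a small number of smoothed components satisfy the spanning condition.

**Theorem 2.** *Fix $Z$, $p$ and $\gamma>1/p$. There is a constant $C$ such that, if $D\ge CN^\gamma$, a $\delta$-smoothed generator is $\big(p,(DN/\delta\zeta)^C\big)$-spanning with probability at least $1-\zeta$.*

*Proof.* The proof is given in Sections A.3 and A.4.

Together they yield the main result.

**Theorem 3.** *Fix $Z$, $p$ and $\gamma>1/p$. There is a constant $C$ with the following property. If $D\ge CN^\gamma$, $F$ is $\delta$-smoothed and $\mu$ satisfies (2), then $F$ can be recovered to distance $\varepsilon$, with probability at least $1-\zeta$, using at most*

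$$(1+\sigma)^{8p}\,\varepsilon^{-2}\Big(\frac{DN}{\alpha\delta\zeta}\Big)^{C} \tag{4}$$

*samples and operations. If instead $D\ge N$, the same conclusion holds with $p=1$ and with $C$ depending only on $m$, so that the latent dimension may also grow.*

*Proof.* For the first claim, apply Theorems 2 and 1, each with failure probability $\zeta/2$.

For the second, consider the $N\times N$ coefficient matrix of $F_1,\dots,F_N$. Its least singular value is at most $t$ with probability at most $2.35\,t\sqrt N/\delta$, whatever its mean [15]. Markov's inequality gives $\|F\|\le1+\sqrt{4DN/\zeta}$ with probability at least $1-\zeta/4$. Thus (3) holds with $p=1$ and $B=(DN/\delta\zeta)^{O(1)}$, with probability at least $1-\zeta/2$, and Theorem 1 applies. ∎

The algorithm has a geometric interpretation. The moments of $\Phi$ describe how functions in $U$ multiply, in an unknown basis. The linear relations among these products do not depend on $\mu$. The operators on $U$ that obey the Leibniz rule can therefore be found by solving a linear system, and they turn out to be exactly the rotation fields. Their squares give the Laplacians, whose first eigenfunctions are the latent coordinates. No individual sample is ever assigned a latent position.

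## 4 Dimension-Sample Tradeoff

The exponent in (4) grows as the ambient dimension decreases. This is unavoidable, even when the latent law is known and computation is unlimited.

**Theorem 4.** *Fix $Z$ and let $N$ be sufficiently large. Take $\mu=\nu$, $F^\circ=0$, $\delta=1/(4N\sqrt D)$, $\varepsilon=1/(32\sqrt N)$ and $1\le\sigma\le N$. Any estimator that reaches distance $\varepsilon$ with probability at least $1/2$ needs more than $\sigma^q/4$ samples, where*

$$q=\Big\lfloor\frac{\log N}{2\log(D+1)}\Big\rfloor .$$

*Proof.* Call $F$ *bounded* if $\|F\|\le N^{-1/2}$. This event has probability at least $15/16$, and it implies $\sup_z|F(z)|\le1$ by (5) below.

Let $T_j(F)=\int F^{\otimes j}d\nu$. Consider the densities of one sample under $F$ and $F'$, relative to $\mathcal N(0,\sigma^2I)$. Expanding the kernel $e^{\langle a,a'\rangle/\sigma^2}$ shows that their squared $L^2$ distance is

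$$\sum_{j\ge1}\frac{\|T_j(F)-T_j(F')\|^2}{j!\,\sigma^{2j}}.$$

Partition the bounded generators into cells on which each of $T_1,\dots,T_q$ varies by at most $\sigma^{-q}$. A volume bound shows that

$$(5\sigma^q)^{(D+1)^q}=e^{O(\sqrt N\log^2N)}$$

cells suffice. Within a cell, the $j$-th term of the series is at most $4\sigma^{-2q}/j!$, so the total variation distance for one sample is at most $\frac43\sigma^{-q}$. If $n\le\sigma^q/4$, drawing the samples from a fixed representative of the cell changes the success probability by at most $1/3$.

Now fix an output $\hat F$. It can be correct for a bounded $F$ only if $\|\hat F\|\le33\varepsilon$. Since $X^j_{ab}$ has norm at most $L_j$ on $P_L$, the $\Gamma$-orbit of $\hat F$ is then covered by $N^{O(1)}$ balls of radius $\varepsilon$. Any ball of radius $2\varepsilon=\delta\sqrt{DN}/4$ contains $F$ with probability at most $(\sqrt e/4)^{DN}\le2^{-DN}$. Summing over the cells bounds the success probability by

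$$\tfrac1{16}+\tfrac13+e^{O(\sqrt N\log^2N)}\,2^{-DN}<\tfrac12 .\qquad∎$$

For $\sigma=N$ and $D=N^{o(1)}$, all the parameters are polynomial in $N$, yet $N^{\omega(1)}$ samples are needed. Hence, for fixed $Z$, polynomial sample complexity is possible precisely in the regime $D\ge N^{\Omega(1)}$, and there it is attained in polynomial time.

## 5 Continuous Heterogeneity

A cryo-EM image is a noisy projection of a molecule in an unknown orientation. Covariance methods treat flexible molecules when the orientations are known [16]. For unknown orientations, moment methods address a single structure or a finite mixture [17], and Balanov et al. [18] recently proved generic identifiability of a single structure under uniform orientations. We know of no published polynomial guarantee for a continuum of conformations with unknown orientations.

We use a band-limited version of the hyper-molecule model of Lederman et al. [19]. The conformation $z_0$ ranges over a product of spheres $Z_0$, for instance one circle for each rotating subunit. Let $F_s(z_0,\omega)$ be the real (Hartley) form of the Fourier transform of that conformation, on the $s$-th of $D$ spherical shells and in the direction $\omega$. We assume that $F_s\in P_L$ on $Z=Z_0\times\mathbb S^2$. By the Fourier slice theorem, an image with orientation $R$, sampled on a polar grid with white noise, is

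$$y(s,\theta)=F_s\big(z_0,R(\cos\theta,\sin\theta,0)^\top\big)+\sigma\xi(s,\theta).$$

Let $\omega$ be the direction, in the frame of the molecule, of a uniformly chosen ray of the image.

**Corollary 5.** *Fix $Z_0$, $p$ and $\gamma>1/p$. Suppose that $F$ is $\delta$-smoothed, that there are $D\ge CN^\gamma$ shells, and that the unknown law of $(z_0,\omega)$ satisfies (2). Suppose also that no factor of $Z_0$ is a 2-sphere with the same band limit as $\omega$. Then the whole family of conformations can be recovered with the guarantees of Theorem 3, up to an isometry of $Z_0$ and one global element of $\mathrm O(3)$.*

*Proof.* Keep one random ray from each image. These rays are samples of the model (1). By the last assumption, $\Gamma$ does not exchange the direction with another factor, so Theorem 3 gives the claim. ∎

Condition (2) holds whenever $(z_0,R)$ has joint density at least $\alpha$. The orientations may thus be non-uniform and may depend on the conformation. All the band limits may be as large as any fixed power of the number of shells.

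## 6 Conclusion

We have shown that smoothed generators of unbounded degree on a product of spheres can be learned in polynomial time, under large noise and without knowledge of the latent law. We have also identified the growth of the ambient dimension that makes this possible.

We have not optimized the exponents, and the algorithm is not intended as a practical method. It requires a known latent space and noise level, exact band limits, and the non-degeneracy condition (2). The cryo-EM model omits image shifts and contrast transfer functions. Removing these restrictions and finding the optimal power of $\sigma$ are natural next questions.

## A Appendix

Throughout the appendix we write $M_j=pL_j$, so that $U=P_M$.

### A.1 Band-Limited Functions

Let $e(z)\in\mathbb R^N$ list an orthonormal basis of $P_L$, and let $K(z,z')=\langle e(z),e(z')\rangle$. Rotation invariance gives $K(z,z)=N$, and hence

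$$\|u\|_\infty\le\sqrt{\dim P_L}\,\|u\|\qquad(u\in P_L). \tag{5}$$

Let $\mathcal M_p:P_L^{\otimes p}\to P_{pL}$ be pointwise multiplication. Its adjoint is $\mathcal M_p^*\varphi=\int\varphi\,e^{\otimes p}d\nu$, and $\mathcal M_p\mathcal M_p^*$ has integral kernel $K^p$.

**Lemma 6.** *The map $\mathcal M_p$ is onto, and its nonzero singular values lie in $[1,N^{p/2}]$.*

*Proof.* The trace of $\mathcal M_p\mathcal M_p^*$ is $N^p$, which gives the upper bound. The map is a tensor product over the factors of $Z$, so for the rest we may consider one sphere.

By the Funk–Hecke formula, $\mathcal M_p\mathcal M_p^*$ acts on harmonics of degree $c\le pL$ by a scalar $d^{(p)}_c$. Write $c=a_1+\dots+a_p$ with $0\le a_t\le L$. Let $u_t=(x^{(1)}+\mathrm ix^{(2)})^{a_t}$, where $x^{(1)},x^{(2)}$ are two coordinates. The product $\varphi=\prod_tu_t$ is harmonic of degree $c$, and Chebyshev's integral inequality gives $\prod_t\|u_t\|\le\|\varphi\|$. Thus

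$$\|\varphi\|^2=\langle\mathcal M_p^*\varphi,\,u_1\otimes\dots\otimes u_p\rangle\le\sqrt{d_c^{(p)}}\,\|\varphi\|^2,$$

so $d_c^{(p)}\ge1$. ∎

For $u\in U$, let $\tilde u$ be its polynomial extension that is harmonic in each $x_j$. Let $U_j^-\subset U$ consist of the functions of degree at most $M_j-1$ in $x_j$.

**Lemma 7.** *For $u\in U$ and $\omega\in Z$, there are $u_{ja}\in U_j^-$ such that*

$$u=u(\omega)+\sum_{j,a}(x_{ja}-\omega_{ja})\,u_{ja},\qquad u_{ja}(\omega)=\partial_{ja}\tilde u(\omega),\qquad\|u_{ja}\|_\infty\le(\dim U)^{O(1)}\|u\| .$$

*Proof.* Take $u_{ja}(z)=\int_0^1\partial_{ja}\tilde u(\omega+t(z-\omega))\,dt$. Only the norm bound needs justification. The segment lies in the product of the unit balls, so the maximum principle bounds $|u_{ja}|$ by $\sup_Z|\partial_{ja}\tilde u|$. Expanding in spherical harmonics gives $\|\partial_{ja}\tilde u\|^2\le M_j(2M_j+k_j-1)\|u\|^2$. We conclude with (5). ∎

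### A.2 Proof of Theorem 1

In this section the implicit constants depend only on $m$ and $p$. By (2), (5) and Lemma 6, the norms of $L^2(\mu)$, $L^2(\nu)$ and $L^\infty$ are equivalent on $P_{2pL}$ up to factors $\Lambda^{O(1)}$. We call a matrix *well conditioned* if its nonzero singular values lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. This property does not depend on which of the two inner products is used.

Let $\mathcal M:U\otimes U\to P_{2pL}$ be multiplication, and let $\Pi$ be the orthogonal projector onto its kernel. For $X\in\operatorname{End}(U)$, define the Leibniz defect

$$\mathcal D(X)=\|X1\|^2+\big\|\mathcal M\,(X\otimes I+I\otimes X)\,\Pi\big\|_{\mathrm F}^2, \tag{6}$$

where the norms and the projector are taken with respect to $\mu$.

**Lemma 8.** *The quadratic form $\mathcal D$ vanishes on $\mathfrak g$, and every $X$ lies within $\Lambda^{O(1)}\sqrt{\mathcal D(X)}$ of $\mathfrak g$.*

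*Proof.* The first claim is the Leibniz rule. For the second, write $\approx$ for equality up to $\Lambda^{O(1)}\sqrt{\mathcal D(X)}$, uniformly on $Z$, for test functions of norm $\Lambda^{O(1)}$.

*The operator is close to a vector field.* We have $X1\approx0$. If $u,v,uv\in U$, then $u\otimes v-1\otimes uv\in\ker\mathcal M$, and so

$$X(uv)\approx u\,Xv+v\,Xu .$$

Let $V_j=(Xx_{ja})_a$. Applying this rule to $\sum_ax_{ja}^2=1$ gives $x_j\cdot V_j\approx0$. Applying it to the identity of Lemma 7, and evaluating at $\omega$, gives

$$Xu\approx\sum_jV_j\cdot\nabla_j\tilde u\qquad(u\in U), \tag{7}$$

where $\nabla_j$ is the Euclidean gradient in $x_j$.

*The field has nearly constant components along flat tori.* Choose an orthonormal pair $(e_j,e_j')$ for each factor. Consider the torus $x_j=e_j\cos\theta_j+e'_j\sin\theta_j$, with unit tangents $t_j=dx_j/d\theta_j$. We apply (7), extended by complex linearity, to the polynomial

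$$u=\prod_j\big((e_j+\mathrm ie_j')\cdot x_j\big)^{M_j},$$

which is harmonic in each $x_j$. Since $e^{-\mathrm i\theta_j}(e_j+\mathrm ie'_j)=x_j+\mathrm it_j$, on the torus we obtain

$$Xu\approx\mathrm i\,e^{\mathrm i\sum_jM_j\theta_j}\,w(\theta),\qquad w=\sum_jM_j\,t_j\cdot V_j .$$

The function $Xu$ belongs to the complexification of $U$, so it has no frequency above $M_j$ in $\theta_j$. Hence $\hat w(n)\approx0$ whenever some $n_j>0$. As $w$ is real, the same holds whenever some $n_j<0$. Moreover $w$ has only $\Lambda^{O(1)}$ Fourier coefficients, so $w\approx\hat w(0)$.

Replacing $e'_j$ by $-e'_j$ gives the same torus and reverses only $t_j$. Subtracting the two conclusions shows that each $t_j\cdot V_j$ is approximately constant on the torus.

*The field is close to a rotation.* Any two points $z,z'\in Z$ lie on such a torus. If $\theta=\theta_j'-\theta_j$, then $x'_j=x_j\cos\theta+t_j\sin\theta$ and $x_j=x'_j\cos\theta-t'_j\sin\theta$. Therefore

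$$x_j'\cdot V_j(z)+x_j\cdot V_j(z')\approx\sin\theta\,\big(t_j\cdot V_j(z)-t'_j\cdot V_j(z')\big)\approx0 .$$

Let $z'$ range over $k_j+1$ fixed points whose $j$-th components are the standard basis vectors. This gives $V_j(z)\approx A_jx_j$ for a fixed matrix $A_j$. Letting $z$ range over the same points gives $A_j+A_j^\top\approx0$, so we may replace $A_j$ by its skew-symmetric part. Substituting into (7) proves the lemma. ∎

We now describe the algorithm, assuming first that $\mathbb E_\mu\Phi^{\otimes4}$ is known exactly. Since one entry of $\Phi$ is $1$, this includes the lower moments.

**Step 1: a basis of $U$.** By (2) and (3), the matrix $G=\mathbb E_\mu\Phi\Phi^\top$ is well conditioned and has rank $\dim U$. Let the columns of $Q$ be an orthonormal basis of its range. Then

$$\Psi=(Q^\top GQ)^{-1/2}Q^\top\Phi$$

is an $L^2(\mu)$-orthonormal basis of $U$. We represent a function $u$ by its coordinates $\mathbb E_\mu[u\Psi]$. The moments give the coordinates of $1$ and of every $F_s$. They also give those of $uv$ whenever $u,v,uv\in U$.

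**Step 2: the rotation fields.** The tensor $\mathbb E_\mu\Psi^{\otimes4}$ is the Gram matrix of $\mathcal M$, which is well conditioned by Lemma 6. From it we compute $\Pi$ and the form $\mathcal D$. By Lemma 8, this form is well conditioned and its kernel is $\mathfrak g$.

**Step 3: the latent coordinates.** The form $-\operatorname{tr}(XY)$ on $\mathfrak g$ can be computed in any basis, and it equals the Hilbert–Schmidt inner product for $L^2(\nu)$. Two distinct fields $X^j_{ab}$ are orthogonal, because some coordinate reflection changes the sign of exactly one of them. The squared norm $c_j$ of $X^j_{ab}$ is a known positive integer, at most $M_j^2\dim U$. For any orthonormal basis $(X_i)$ of $\mathfrak g$, we thus obtain

$$\Omega:=-\sum_iX_i^2=-\sum_j\Delta_j/c_j .$$

Its eigenvalues are $\sum_jl_j(l_j+k_j-1)/c_j$ with $0\le l_j\le M_j$. In particular $\Omega$ is well conditioned. Integration against $\nu$ is the unique functional that vanishes on its range and maps $1$ to $1$, so we can compute it.

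Let $\beta=\min_jk_j/c_j$, and let $\mathcal J$ be the set of minimizers. Every eigenvalue is either $0$, or of the form $k_j/c_j$, or at least $2\beta$. Hence $\Omega-\beta I$ is well conditioned. Its kernel is $E=\bigoplus_{j\in\mathcal J}E_j$, where $E_j$ is the space of linear functions of $x_j$. Products of two elements of $E$ lie in $U$, so we can compute an $L^2(\nu)$-orthonormal basis $(\psi_a)$ of $E$.

To split $E$, consider the symmetric matrices $S$ for which $\sum_{a,b}S_{ab}\psi_a\psi_b$ is constant. They form the span of the projectors onto the $E_j$. Indeed, on the orthogonal complement of this span, the $\nu$-variance of that function is at least $\|S\|_{\mathrm F}^2$. This follows from the independence of the factors and from the identity

$$\int_{\mathbb S^k}(x^\top Sx)^2d\nu=\frac{2\|S\|_{\mathrm F}^2}{(k+1)(k+3)}\qquad(\operatorname{tr}S=0).$$

We compute this span and draw a standard Gaussian element of it. With probability at least $1-\zeta/(4m)$, its eigenvalues on the different $E_j$ are $\Lambda^{-O(1)}$ apart, so its eigenspaces are the $E_j$. An $L^2(\nu)$-orthonormal basis of $E_j$, divided by $\sqrt{k_j+1}$, is the coordinate vector $x_j$ up to $\mathrm O(k_j+1)$.

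We label these spaces by their dimensions. Two factors in $\mathcal J$ with the same $k_j$ have the same $c_j$. They then have the same $L_j$, because $c_j\dim\mathfrak g_j/\dim U$ is the mean eigenvalue of $-\Delta_j$ on $U$, which increases strictly with $L_j$. Any ambiguity in the labels therefore belongs to $\Gamma$.

For $j\in\mathcal J$, the restriction map $X\mapsto X|_{E_j}$ on $\mathfrak g$ is well conditioned, and the orthogonal complement of its kernel is $\mathfrak g_j$. This gives $\Delta_j$. We replace $\Omega$ by $\Omega-2N\sum_{j\in\mathcal J}\Delta_j$, so that all eigenvalues involving these factors exceed $2\max_jk_j/c_j$. We then repeat the construction, taking the minimum $\beta$ over the remaining factors. After at most $m$ repetitions, all the $x_j$ and $\Delta_j$ are known.

**Step 4: evaluation.** The space $U_j^-$ is the range of the well-conditioned operator $\Delta_j+M_j(M_j+k_j-1)I$. Given $\omega\in Z$, we solve for a functional $\ell$ on $U$ such that

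$$\ell(1)=1,\qquad \ell\big((x_{ja}-\omega_{ja})u\big)=0$$

for all $j,a$ and all $u$ in an orthonormal basis of $U_j^-$. By Lemma 7, this system has full column rank and is well conditioned, and its solution is evaluation at $\omega$. We thus obtain $F_s(\omega)=\ell(F_s)$.

We do this at $t=\lceil16N^2/\zeta\rceil$ independent uniform points. Since

$$\mathbb E\Big\|\frac1t\sum_i e(\omega_i)e(\omega_i)^\top-I\Big\|_{\mathrm F}^2\le \frac{N^2}{t},$$

the empirical Gram matrix is at least $I/2$ with probability at least $1-\zeta/4$. Least squares then returns the coefficients of $F\circ g$ for some $g\in\Gamma$.

**Approximate moments.** Suppose now that each moment is known up to an error $\eta$. Steps 1–4 consist of $O(m)$ successive stages. Each stage evaluates multilinear expressions of bounded degree, takes inverse square roots, solves least-squares problems, or finds orthonormal bases of kernels, ranges or eigenspaces. All the matrices have size and norm $\Lambda^{O(1)}$. All the relevant gaps are $\Lambda^{-O(1)}$, and the dimension of each subspace is known in advance or revealed by its gap.

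The first three operations are $\Lambda^{O(1)}$-Lipschitz within distance $\Lambda^{-O(1)}$ of their exact inputs. For the last one, the Davis–Kahan theorem places the computed basis within $\Lambda^{O(1)}$ times the input error of some orthonormal basis of the exact subspace. The exact algorithm is correct for every choice of these bases. By induction over the stages, $\operatorname{dist}(\hat F,F)\le\Lambda^{O(1)}\eta$ whenever $\eta\le\Lambda^{-O(1)}$.

It remains to estimate the moments. Draw an independent $\xi'\sim\mathcal N(0,I_D)$ for each sample. Every nonconstant monomial in $\xi+\mathrm i\xi'$ has mean zero, so

$$\mathbb E\,q(y+\mathrm i\sigma\xi')=\mathbb E_\mu\,q(F(z))$$

for every monomial $q$. If $\deg q\le4p$, the variance is at most $(1+\sigma)^{8p}\Lambda^{O(1)}$. By Chebyshev's inequality, the real parts of the averages over $(1+\sigma)^{8p}\eta^{-2}\Lambda^{O(1)}$ samples are all within $\eta$ of the true moments, with probability at least $1-\zeta/2$. Taking $\eta=\varepsilon\Lambda^{-O(1)}$ proves Theorem 1. ∎

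### A.3 Estimates on Gaunt Coefficients

From now on, implicit constants may depend on $Z$, $p$ and $\gamma$. In particular $\dim U=O(N)$. Let $\mathcal H\subset(\mathbb R^N)^{\otimes p}$ be the range of $\mathcal M_p^*$. For $S\subset\{1,\dots,p\}$, let $T_S$ be the flattening of a tensor $T$ whose rows are indexed by the modes in $S$. We set

$$\Sigma_S=\sum_TT_S^\top T_S,$$

where $T$ runs over an orthonormal basis of $\mathcal H$. The norm of $\Sigma_S$ is $1$ when $S$ is empty, and $\dim U$ when $|S|=p$.

**Lemma 9.** *If $0<|S|<p$, then $\|\Sigma_S\|=O(\log^mN)$.*

*Proof.* The operator is a tensor product over the factors of $Z$. It suffices to prove the bound $O(\log L)$ on a single sphere $\mathbb S^k$, and we may assume that $L$ is large.

Put $\lambda=(k-1)/2$ and $\langle a\rangle=a+1$. Let $h_a\asymp\langle a\rangle^{2\lambda}$ be the dimension of the harmonics of degree $a$, and let $Q_a$ be the zonal harmonic equal to $1$ at its pole. The zonal Gaunt coefficients $g(a,b,c)=\int Q_aQ_bQ_c\,d\nu$ are symmetric and nonnegative, and they satisfy

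$$Q_aQ_b=\sum_ch_c\,g(a,b,c)\,Q_c,\qquad \sum_ch_c\,g(a,b,c)=1. \tag{8}$$

They vanish unless $s=(a+b+c)/2$ is an integer at least $\max(a,b,c)$. In that case, for $k\ge2$, Dougall's linearization formula [7, §6.8] reads

$$h_c\,g(a,b,c)=\frac{c+\lambda}{s+\lambda}\,\frac{(2\lambda)_s}{(\lambda)_s}\,\frac{a!\,b!}{(2\lambda)_a(2\lambda)_b}\prod_{n\in(s-a,\,s-b,\,s-c)}\frac{(\lambda)_n}{n!},$$

where $(\cdot)_n$ is the rising factorial. Since $(\lambda)_n/n!\asymp\langle n\rangle^{\lambda-1}$, we get

$$g(a,b,c)\asymp\big(\langle a\rangle\langle b\rangle\langle c\rangle\big)^{1-2\lambda}\big(\langle s\rangle\langle s-a\rangle\langle s-b\rangle\langle s-c\rangle\big)^{\lambda-1}. \tag{9}$$

*Couplings near the band limit.* Let $i,j\ge1$, $a=iL-a'$, $b=jL-b'$ and $c=(i+j)L-t$, with $a',b'\ge0$ and $0\le t\le L/2$. A nonzero coupling requires $a'+b'+2w=t$ for an integer $w=s-c\ge0$. Then $a$, $b$, $c$, $s-a$ and $s-b$ are all of order $L$, and

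$$h_ah_b\,g(a,b,c)\asymp h_bh_c\,g(a,b,c)\asymp L^\lambda A_w,\qquad\sum_{w\le t}A_w\asymp\langle t\rangle^\lambda . \tag{10}$$

Here $A_w=\langle w\rangle^{\lambda-1}$ for $k\ge2$, by (9). For $k=1$, the product formula for cosines gives (10) with $A_w=\mathbf 1[w=0]$.

*Powers of the kernel.* Write $K^j=\sum_{c\le jL}h_cd^{(j)}_cQ_c$. We claim that, for $1\le j\le p$,

$$d_c^{(j)}\asymp\big(L^\lambda\langle jL-c\rangle^{\lambda+1}\big)^{j-1}. \tag{11}$$

For $k=1$, the number $d_c^{(j)}$ counts the ways of writing $c$ as a sum of $j$ integers in $[-L,L]$, and the claim is elementary. For $k\ge2$ we use induction, starting from $d^{(1)}_c=1$, with

$$d_c^{(j+1)}=\sum_{a\le jL,\ b\le L}h_ah_b\,g(a,b,c)\,d_a^{(j)} .$$

Let $t=(j+1)L-c$. If $t\le L/2$, then (10) shows that this sum is of order

$$L^{\lambda j}\sum_{a'+2w\le t}\langle a'\rangle^{(\lambda+1)(j-1)}A_w\asymp L^{\lambda j}\langle t\rangle^{(\lambda+1)j}.$$

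If $t>L/2$, we must show that $d_c^{(j+1)}\asymp L^{kj}$. The upper bound follows from (8). For the lower bound, keep only the terms $a=w+u$, $b=w+v$ with

$$u+v=c,\qquad L/8\le w\le L/6,\qquad0\le u\le jL-7L/24,\qquad0\le v\le5L/6 .$$

These terms have $a\le jL-L/8$, so $d_a^{(j)}\asymp L^{k(j-1)}$. The upper limits on $u$ and $v$ sum to more than $c+L/24$. Hence $u$ ranges over $\gtrsim\langle c\rangle$ consecutive integers, and a fixed fraction of them satisfy $\langle u\rangle\asymp\langle v\rangle\asymp\langle c\rangle$. For those, (9) gives $h_ah_b\,g(a,b,c)\asymp L^{2\lambda}/\langle c\rangle$. Summing over $u$ and $w$ gives a factor $\gtrsim L^{2\lambda+1}=L^k$, which proves (11).

*The norm of $\Sigma_S$.* Let $j=|S|$ and $i=p-j$. The tensors $\mathcal M_p^*Y/\sqrt{d_c^{(p)}}$, for $Y$ in an orthonormal basis of the harmonics of each degree $c\le pL$, form an orthonormal basis of $\mathcal H$. By the addition theorem, $\Sigma_S=\mathcal M_i^*\mathcal K\mathcal M_i$, where $\mathcal K$ has the zonal kernel $K^j\sum_{c\le pL}h_cQ_c/d_c^{(p)}$. The nonzero eigenvalues of $\Sigma_S$ are therefore

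$$d_a^{(i)}\sum_{b\le jL,\ c\le pL}h_bh_c\,g(a,b,c)\,\frac{d_b^{(j)}}{d_c^{(p)}},\qquad a\le iL .$$

By (8) and (11), the terms with $c<pL-L/2$ contribute at most a constant times

$$L^{k(i-1)-k(p-1)}\sum_bh_bd_b^{(j)}=L^{-kj}N^j=O(1).$$

For $c=pL-t$ with $t\le L/2$, every nonzero term satisfies

$$d_a^{(i)}d_b^{(j)}/d_c^{(p)}\lesssim L^{-\lambda}\langle t\rangle^{-\lambda-1}.$$

By (10), the sum over $b$ is then $O(1/\langle t\rangle)$. Summing over $t$ gives $O(\log L)$. ∎

### A.4 Proof of Theorem 2

Let $r=\lceil2(\dim U)^{1/p}\rceil$. We divide the components of $F$ into disjoint batches of $pr$ functions. A batch $f=(f_{a,i})_{a\le p,\,i\le r}$, viewed as a family of vectors in $\mathbb R^N$, defines a linear map

$$A(f):\mathcal H\to\mathbb R^{r^p},\qquad T\mapsto\big(\langle T,f_{1,i_1}\otimes\dots\otimes f_{p,i_p}\rangle\big)_{i_1,\dots,i_p}.$$

We first show that one batch controls a substantial part of any fixed subspace.

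**Lemma 10.** *Let $\zeta'\in(0,1)$. There are $\kappa=O(\log^mN)$ and numbers $b,\theta$, with $1\le b,\theta^{-1}\le(N/\delta\zeta')^{O(1)}$, having the following property. Let $V\subset\mathcal H$ be a fixed subspace of dimension $d\ge1$, and let $f$ be a smoothed batch. With probability at least $1-\zeta'$, the map $A(f)/b$ has norm at most $1$, and its restriction to $V$ has at least $d/\kappa$ singular values of size at least $\theta$.*

*Proof.* We start by finding one good batch. Let the entries of $f$ be independent uniform signs, and write

$$\frac1r\sum_if_{a,i}f_{a,i}^\top=I+Y_a .$$

The matrices $Y_a$ are independent and centered. Viewed as vectors, they have covariance at most $(2/r)I$. Let $W$ be the compression of $\bigotimes_a(I+Y_a)$ to $V$. This is the Gram matrix of $r^{-p/2}A(f)|_V$, and $\mathbb E\operatorname{tr}W=d$.

Expand the tensor product according to the set $S$ of modes in which $Y_a$ is chosen. Different sets give uncorrelated terms, so for $T,T'\in\mathcal H$,

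$$\mathbb E\Big\langle T',\bigotimes_a(I+Y_a)\,T\Big\rangle^2\le\sum_S(2/r)^{|S|}\,\|T'_ST_S^\top\|_{\mathrm F}^2 .$$

Sum over $T'$ in an orthonormal basis of $\mathcal H$ and over $T$ in one of $V$. Lemma 9 and the choice of $r$ give

$$\mathbb E\operatorname{tr}W^2\le d\sum_S(2/r)^{|S|}\|\Sigma_S\|\le\kappa_0d,\qquad\kappa_0=O(\log^mN).$$

Every $w\ge0$ satisfies $w-w^2/(4\kappa_0)-1/2\le\kappa_0\mathbf 1[w\ge1/2]$. Hence $W$ has on average at least $d/(4\kappa_0)$ eigenvalues of size at least $1/2$. Since $r^p\geq2$, there is a sign batch $f^*$ for which $A(f^*)|_V$ has at least $\ell=\lceil d/(4\kappa_0)\rceil$ singular values of size at least $1$.

We now pass to a smoothed batch. Let $q(f)$ be the leading $\ell\times\ell$ minor of $A(f)|_V$ in the singular bases of $A(f^*)|_V$. It is a homogeneous polynomial of degree $p\ell$ with $|q(f^*)|\ge1$. By the Cauchy–Schwarz inequality, its squared coefficients sum to at least $(prN)^{-p\ell}$. For a smoothed $f$, the Hermite component of $q(f)$ of top degree does not depend on the mean of $f$. Keeping only this component gives

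$$\mathbb E\,q(f)^2\ge\big(\delta^2/(prN)\big)^{p\ell}.$$

The Carbery–Wright inequality [20] states that a nonzero polynomial $q$ of degree $n\geq1$ in a Gaussian vector satisfies $\mathbb P\big(|q|\le\epsilon\,(\mathbb Eq^2)^{1/2}\big)\le C_0n\epsilon^{1/n}$, with $C_0$ an absolute constant. As $\ell=O(N)$, it follows that $|q(f)|\ge\theta_0^\ell$ with probability at least $1-\zeta'/2$, for some $\theta_0=(\delta\zeta'/N)^{O(1)}$. Markov's inequality also gives $\|A(f)\|\le\|f\|^p\le b$ with probability at least $1-\zeta'/2$, for a suitable $b$.

On both events, the $\ell$ largest singular values of $A(f)|_V/b$ are at most $1$ and have product at least $(\theta_0/b)^\ell$. At least half of them are then at least $\theta=(\theta_0/b)^2$. We take $\kappa=8\kappa_0$. ∎

To finish the proof, we combine batches in a bounded number of rounds. Set

$$c=\frac{\gamma-1/p}{2},\qquad\rho=N^c,\qquad t=\lfloor2\rho\kappa\rfloor+1,\qquad\tau=\frac{\theta^4}{4t},$$

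where Lemma 10 is used with $\zeta'=\zeta/(2D)$.

A round starts from a subspace $V\subset\mathcal H$ of dimension $d\ge1$ and from the operator $G=0$ on $V$. Let $V'$ be the span of the eigenvectors of $G$ with eigenvalue at most $\tau$. As long as $\dim V'>d/\rho$, take a fresh batch $f$, put $A=A(f)|_V/b$, add $A^\top A$ to $G$, and update $V'$.

Each batch is independent of the current $V'$, so Lemma 10 applies to that subspace. Assume that its conclusion holds at every use. If $\Pi'$ is the projector onto $V'$, then $(\tau I+G)^{-1}\succeq\Pi'/(2\tau)$. Each batch therefore increases $\log\det(I+G/\tau)$ by

$$\log\det\big(I+A(\tau I+G)^{-1}A^\top\big)\ \ge\ \frac d{\rho\kappa}\log\Big(1+\frac{\theta^2}{2\tau}\Big).$$

After $t$ batches we would have $\|G\|\le t$, so the total increase would be at most

$$d\log(1+t/\tau)\le2d\log\big(1+\theta^2/(2\tau)\big).$$

This contradicts $t>2\rho\kappa$. The round thus ends after fewer than $t$ batches, with $\dim V'\le d/\rho$.

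Start from $V_0=\mathcal H$, and let $V_{i+1}$ be the final subspace of a round run on $V_i$. Since $\dim\mathcal H\le N^p$, we reach $V_J=0$ for some $J\le p/c+1$. The number of components used is at most

$$Jtpr=O(N^{1/p+c}\log^mN)=O(N^\gamma).$$

They are available if $C$ is large enough, and all the uses of Lemma 10 succeed with probability at least $1-\zeta/2$.

Let $\mathbf A$ be the stack of all the maps $A(f)/b$ that were used, so that $\|\mathbf A\|\le\sqrt D$. For $v_0\in\mathcal H$, let $v_{i+1}$ be the projection of $v_i$ onto $V_{i+1}$. The definition of $V_{i+1}$ gives

$$\|v_i-v_{i+1}\|\le\tau^{-1/2}\|\mathbf Av_i\|,\qquad\|\mathbf Av_{i+1}\|\le\big(1+\sqrt{D/\tau}\big)\|\mathbf Av_i\| .$$

Since $v_J=0$ and $J$ is bounded,

$$\|v_0\|\le J\tau^{-1/2}\big(1+\sqrt{D/\tau}\big)^J\|\mathbf Av_0\|\le(DN/\delta\zeta)^{O(1)}\|\mathbf Av_0\| .$$

Now take $v_0=\mathcal M_p^*\varphi$ with $\varphi\in U$. Lemma 6 gives $\|v_0\|\ge\|\varphi\|$, and $b\,\mathbf Av_0$ is a subvector of $\int\varphi\,\Phi\,d\nu$. This proves the lower bound in (3).

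For the upper bound, (5) gives $\sup_z\|\Phi(z)\|\le(1+N\|F\|^2)^{p/2}$. Moreover, $\|F\|\le1+\sqrt{2DN/\zeta}$ with probability at least $1-\zeta/2$. This completes the proof of Theorem 2. ∎
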